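# Stochastic Parabolic Equations of Jump Type with Measurable Conservative Noise: $L^p$ Estimates, Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a super-parabolic stochastic partial differential equation with jumps whose leading drift and Brownian terms are both in divergence form. All coefficients are merely bounded and measurable in time and space. The diffusion matrix and the first order drift coefficient are nonrandom, and the others are predictable. The paper has three parts. First, we prove a space-time $L^p$ estimate, where $p>1$ depends only on the dimension and the parabolicity constants. Second, we deduce that the equation, understood by transposition, has a function-valued solution. If all coefficients are nonrandom, it is unique even among measure-valued solutions. Third, we show by examples that the solution may fail to be a function at a given time, and that the estimate fails for random diffusion matrices.

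## 1. Introduction

This paper deals with the Cauchy problem

$$
\left\{\begin{aligned}
dy&=[\operatorname{div}(a\nabla y)+b\cdot\nabla y+cy]\,dt+[\operatorname{div}(\eta y)+\rho y]\,dW(t)+\int_E\Gamma y\,\tilde\mu(de,dt),\\
y(0)&=\xi\in L^2(\mathbb R^d),
\end{aligned}\right.\tag{1.1}
$$

on $[0,T]\times\mathbb R^d$. Here $W$ is a real Brownian motion and $\tilde\mu$ is a compensated Poisson measure of finite intensity. The coefficients are bounded and measurable, and $2a-\eta\eta^*\ge\kappa I$ for some $\kappa>0$.

Equation (1.1) is the state equation, at zero control, of the application in Tang and Meng [21, Section 8]. They place it in the triple $H^1\subset L^2\subset H^{-1}$. However, when $\eta$ is only bounded, the operator $y\mapsto\operatorname{div}(\eta y)$ need not map $H^1$ into $L^2$, so the variational theory [12], [21] does not apply. The drift asks for one derivative of $y$, while the noise allows none. We therefore ask whether (1.1) has a solution which is a function at all.

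For noise of the form $\eta\cdot\nabla y\,dW$ this difficulty does not arise, and much more is known; see [1], [7]. For noise in divergence form, Krylov [11] obtained Sobolev solutions of filtering equations with Lipschitz coefficients, and Coghi and Gess [6] studied measure-valued solutions. The closest work is that of Le Jan and Raimond [14]. For nonrandom, time-independent, measurable $a$ and $\eta$, they construct a unique solution consisting of random Markov kernels. Their construction also covers coalescing flows, and so gives no densities by itself. If $a$ is nonrandom and independent of time, the principal part of (1.1) can be treated variationally with the pivot norm $\|(1-\operatorname{div}a\nabla)^{-1/2}y\|_{L^2}$. This device is lost when $a$ is only measurable in time, a setting in which even deterministic maximal $L^2$ regularity fails [5].

Our aim is to answer the question affirmatively in every dimension when $a$ and $b$ are nonrandom. We assume no continuity, no smallness, and nothing about $\operatorname{div}\eta$. To our knowledge, even the absolute continuity of the solution is new for time-dependent measurable $a$. We prove uniqueness when all coefficients are nonrandom. We do not settle uniqueness for random $\eta$, or whether one can take $p=2$.

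The proof represents $y$ through the conditional law of a diffusion. Solutions of the backward equation serve as coordinates in which this diffusion is a martingale. Such coordinates may degenerate, so we use them only down to the scale at which they cease to be nondegenerate on average, and then choose new ones. An orthogonality argument shows that the number of changes has exponential tails. The main step is to show that each change costs a bounded factor in an $L^p$ norm. For this we replace the particle by a small ellipsoid whose shape records the diffusion that the particle expects to undergo shortly. This turns nondegeneracy on average into pointwise nondegeneracy.

Several tools are borrowed. The stopping time scheme follows corona decompositions [8] and the use of adapted test functions in [4]. Monotone quantities defined through spaces of solutions come from homogenization [2]. The auxiliary Lemma 2.3 is a conditional variant of Krylov's estimate [10, Chapter 2], proved by optimal transport in the spirit of [20]. Weighted particle representations appear in [13].

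Section 2 collects notation and preliminary lemmas, and Section 3 states the results. Sections 4 and 5 contain the deterministic constructions. The a priori estimate is proved in Section 6, and existence and uniqueness in Section 7. Section 8 gives the examples.

## 2. Notations and Preliminary Lemmas

Let $W$, a Poisson measure $\mu$ with intensity $\nu(de)dt$, and an auxiliary $d$-dimensional Brownian motion $B$ be independent, with $\nu(E)<\infty$. Let $\{\mathscr F_t\}$ and $\{\mathscr H_t\}$ be the augmented filtrations of $(W,\mu)$ and $(W,\mu,B)$. Predictability refers to $\{\mathscr F_t\}$. We write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\mathscr F_\infty$. Independence of increments gives two facts.

- **(F1)** If $\zeta$ is integrable and $\mathscr H_t$-measurable, then $\mathbb E'\zeta$ is $\mathscr F_t$-measurable.
- **(F2)** $W$ is a Brownian motion for $\{\mathscr H_t\}$, and $B$ is one for $\{\mathscr H_t\vee\mathscr F_\infty\}$.

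Both remain true after time $s$ if independent variables are added to $\mathscr H_s$. They also remain true after time $s$ if $\mathbb P$ is multiplied by a positive $\mathscr H_s$-measurable density. We call the latter a *tilt at time $s$*.

A *field* is a function $f(\omega,t,x)$ measurable for $\mathscr F_\infty\otimes\mathscr B(\mathbb R^{1+d})$. Its norm in $L^q(d\mathbb P\,dt\,dx)$ is $\|f\|_q$. A field is *elementary* if it is a finite sum $\sum 1_{A_i}(\omega)f_i(t,x)$ with $f_i\in C_c$. An inequality $\mathbb E\int_I|f(t,Y_t)|dt\le C\|f\|_q$ on a bounded interval extends from elementary fields to all fields. Indeed, elementary fields are dense in $L^q$ of the sum of the two measures involved.

For $z=(t,x)$ put $\mathsf d(z,z')=\max(|t-t'|^{1/2},|x-x'|_\infty)$, and let $\mathbb B(z,R)$ be the closed ball for this metric. Set

$$\mathbb C(z,R)=[t+R^2/4,\,t+R^2]\times\{x':|x'-x|_\infty\le R/2\}.$$

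The average of $f$ over a set $P$ is $(f)_P$. Matrices carry the Hilbert–Schmidt norm $|\cdot|$, and $\mathcal L=\partial_t+\operatorname{div}(a\nabla\,\cdot)$. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on $d,\kappa,K$.

We recall some classical estimates.

**Lemma 2.1.** *Let $a,b\in C_b^\infty$ be nonrandom, with $a$ symmetric, $\kappa I\le 2a\le KI$ and $|b|\le2K$.*

*(a) (Aronson [3].) The fundamental solution of $\mathcal L\phi-\operatorname{div}(b\phi)=0$ satisfies*

$$0\le\mathsf p(s,x;t,x')\le C(t-s)^{-d/2}e^{-|x-x'|^2/(C(t-s))},\qquad 0<t-s\le T.$$

*Here $C$ also depends on $T$, unless $b=0$.*

*(b) (Fabes and Stroock [9].) Start the diffusion generated by $\mathcal L$ at $z=(t,x)$, and kill it on leaving the Euclidean ball of centre $x$ and radius $dR$. Its transition density is at least $C^{-1}R^{-d}$ on $\mathbb C(z,R)$.*

*(c) (See [15].) For $u\in C^{1,2}$,*

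$$(|\nabla u|^2)_{\mathbb B(z,R)}\le C\sup_{\mathbb B(z,2R)}\big(R^{-2}|u|^2+R^2|\mathcal Lu|^2\big).$$

*If $\mathcal Lu=0$ on $\mathbb B(z,2R)$, then $\operatorname{osc}_{\mathbb B(z,R)}u\le CR\,(|\nabla u|^2)^{1/2}_{\mathbb B(z,2R)}$.*

Part (c) consists of Caccioppoli's inequality and of Moser's local bound combined with the Poincaré inequality for solutions.

**Lemma 2.2.** *Let $\varrho$ be a positive probability density on $\mathbb R^d$. There is a unique convex $\varphi$ with $\varphi(0)=0$ whose gradient maps $\varrho\,dx$ to the uniform law on the unit ball. It is $1$-Lipschitz, depends measurably on $\varrho$, and satisfies $\Delta\varphi\ge c_d\varrho^{1/d}$ as a distribution, with $c_d>0$.*

*Proof.* Existence and uniqueness are the Brenier–McCann theorem [16]. By [17], the absolutely continuous part of $\nabla^2\varphi$ has determinant $\omega_d\varrho$, where $\omega_d$ is the volume of the ball. The arithmetic–geometric mean inequality gives the lower bound. Uniqueness and the Arzelà–Ascoli theorem show that $\varrho\mapsto\varphi$ is continuous from $L^1$ to $C_{\rm loc}$. ∎

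In the next lemma the drift is controlled only through its action on convex functions.

**Lemma 2.3.** *Assume (F1) and (F2). On $[0,1]$, let $dY=\beta\,dt+\sigma\,dW+\varsigma\,dB$, where $Y,\beta,\sigma,\varsigma$ are bounded, continuous and $\mathscr H_t$-adapted. Let $A$ be an event, $\alpha>0$, and $\theta\ge0$ a continuous function. Suppose that*

$$\mathbb E\big[\beta_t\cdot\nabla\psi(Y_t)+\tfrac12\operatorname{tr}(\varsigma_t\varsigma_t^*\nabla^2\psi(Y_t))\big]\ge\alpha\,\mathbb E[1_A\Delta\psi(Y_t)]-\theta(t)\tag{2.1}$$

*for all $t$ and all $\mathscr F_\infty$-measurable smooth convex $\psi$ with $|\nabla\psi|\le1$ and uniformly bounded Hessian. Then for every field $f\ge0$,*

$$\mathbb E\,1_A\int_0^1f(t,Y_t)\,dt\le\Big(\frac{\mathbb E|Y_1-Y_0|+\int_0^1\theta\,dt}{\alpha c_d}\Big)^{d/(d+1)}\|f\|_{d+1}.$$

*Proof.* Add an independent standard Gaussian vector $N'$ to $\mathscr H_0$, and put $\tilde Y_t=Y_t+\varepsilon N'$. Given $\mathscr F_\infty$, this variable has a positive density $\varrho_t$, which is $\mathscr F_t$-measurable by (F1). Let $\varphi_t$ be its potential from Lemma 2.2, and set

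$$U_t=\nabla\varphi_t(\tilde Y_t),\qquad\Lambda(t)=\mathbb E[\tilde Y_t\cdot U_t].$$

Each $U_t$ is $\mathscr H_t$-measurable and, given $\mathscr F_\infty$, uniform on the ball. Hence the Legendre transform of $\varphi_t$ satisfies $\mathbb E\varphi_t^*(U_s)=\mathbb E\varphi_t^*(U_t)=\Lambda(t)-\mathbb E\varphi_t(\tilde Y_t)$ for all $s,t$. By Young's inequality, for any integrable $Y'$,

$$\mathbb E[\varphi_t(\tilde Y_t)-\varphi_t(Y')]\le\Lambda(t)-\mathbb E[Y'\cdot U_s].\tag{2.2}$$

Taking $t=0$, $s=1$ and $Y'=\tilde Y_0$ gives $\Lambda(1)-\Lambda(0)\le\mathbb E|Y_1-Y_0|$.

Next take $s=t-h$ and $Y'=\tilde Y_s+\int_s^t\sigma\,dW$. Let $\psi_t$ be the convolution of $\varphi_t$ with the law of $\varepsilon N'$. Then (2.2) becomes

$$\mathbb E\Big[\psi_t(Y_t)-\psi_t\Big(Y_s+\int_s^t\sigma\,dW\Big)\Big]\le\Lambda(t)-\Lambda(s).\tag{2.3}$$

The derivatives of $\psi_t$ of orders one to three are bounded in terms of $\varepsilon$. Expand both terms to second order at $Y_s$. The terms containing only the $dW$ integral cancel. The term linear in the $dB$ integral has mean zero by (F2). In the quadratic terms, freeze $\sigma$ and $\varsigma$ at time $s$, at a cost $o(h)$. The mixed term then also has mean zero by (F2). By continuity, the left side of (2.3) is therefore $h$ times the left side of (2.1) with $\psi=\psi_t$, up to an error $o(h)$ uniform in $t$.

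By Lemma 2.2, $\mathbb E[1_A\Delta\psi_t(Y_t)]\ge c_d\mathbb E[1_A\varrho_t(\tilde Y_t)^{1/d}]$. Summing over $t=h,2h,\dots,1$, we obtain

$$\alpha c_d\sum_th\,\mathbb E[1_A\varrho_t(\tilde Y_t)^{1/d}]\le\mathbb E|Y_1-Y_0|+\int_0^1\theta\,dt+o(1).$$

Moreover, $\mathbb E[f(t,\tilde Y_t)^{d+1}/\varrho_t(\tilde Y_t)]=\mathbb E\int f(t,x)^{d+1}dx$. Apply Hölder's inequality to $\sum_th\,\mathbb E[1_Af(t,\tilde Y_t)]$. For elementary $f$, letting $h\to0$ and then $\varepsilon\to0$ proves the claim. The general case follows by density. ∎

## 3. The Equation and the Main Results

**Assumption 3.1.** The symmetric matrix $a$ and the vector $b$ are nonrandom Borel functions of $(t,x)$. The vector $\eta$ and the scalars $c,\rho,\Gamma$ are jointly measurable, being predictable in $(\omega,t)$ and Borel in $x$ (and in $e$, for $\Gamma$). The coefficients $b,c,\eta,\rho,\Gamma$ are bounded by $K$.

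**Assumption 3.2.** For some $\kappa>0$, we have $\kappa I+\eta\eta^*\le2a\le KI$ everywhere.

For $f\in L^2((0,T)\times\mathbb R^d)$, let $Gf\in C([0,T];L^2)\cap L^2(0,T;H^1)$ be the variational solution $\phi$ of

$$\mathcal L\phi-\operatorname{div}(b\phi)=-f,\qquad\phi(T)=0.$$

Applying Itô's formula formally to $\langle y,Gf\rangle$ leads to the following definition; compare [14, Theorem 3.2].

**Definition 3.1.** A predictable process $y$ of signed Radon measures is a *measure solution* of (1.1) if two conditions hold. First, for some constant $C_y$ and all nonrandom Borel $g$,

$$\mathbb E\int_0^T\langle|y(t)|,|g(t)|\rangle^2dt\le C_y\|g\|^2_{L^2((0,T)\times\mathbb R^d)}.\tag{3.1}$$

Second, for each $f\in C_c^\infty((0,T)\times\mathbb R^d)$ and $\phi=Gf$, almost surely

$$
\begin{aligned}
\int_0^T\langle y,f\rangle dt={}&\langle\xi,\phi(0)\rangle+\int_0^T\langle y,c\phi\rangle dt+\int_0^T\langle y,\rho\phi-\eta\cdot\nabla\phi\rangle dW\\
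&+\int_0^T\!\!\int_E\langle y,\Gamma\phi\rangle\,\tilde\mu(de,dt).
\end{aligned}\tag{3.2}
$$

It is a *solution* if $y(t)$ has a Lebesgue density for almost every $(\omega,t)$.

By (3.1), every term of (3.2) is well defined in $L^2(\Omega)$ and does not depend on the versions of $\phi$ and $\nabla\phi$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\xi\in L^2(\mathbb R^d)$.*

*(i) There are $p=p(d,\kappa,K)>1$, $C=C(d,\kappa,K,T,\nu(E))$ and a solution $y$ of (1.1) such that*

$$\sup_{x_0}\mathbb E\int_0^T\!\!\int_{|x-x_0|\le1}|y|^p\,dx\,dt\le C\|\xi\|_{L^2}^p,\qquad\mathbb E\int_0^T\!\!\int_{\mathbb R^d}|y|^p\,dx\,dt\le C\|\xi\|_{L^1}^p.\tag{3.3}$$

*(ii) If all coefficients are nonrandom, every measure solution coincides with $y$ for almost every $(\omega,t)$.*

The theorem rests on an a priori estimate. Call the coefficients *regular* if they satisfy both assumptions for all times, $a,b\in C_b^\infty$, and $\eta$ is Lipschitz in $(t,x)$ uniformly in $\omega$. In that case put $\gamma=(2a-\eta\eta^*)^{1/2}$, and let $X$ solve

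$$dX_t=(\operatorname{div}a)(t,X_t)\,dt-\eta(t,X_t)\,dW+\gamma(t,X_t)\,dB.\tag{3.4}$$

**Theorem 3.2.** *There are $q=q(d,\kappa,K)\in(1,\infty)$ and $C=C(d,\kappa,K,T)$ such that, for regular coefficients, any $\mathscr H_0$-measurable $X_0$ and any field $f\ge0$,*

$$\mathbb E\int_0^Tf(t,X_t)\,dt\le C\|f\|_q.$$

The constants do not depend on the size of the drift $\operatorname{div}a$. Throughout Sections 4–6 the coefficients are regular. Since $d\langle X\rangle=2a\,dt$, the process $X$ is Markov for $\{\mathscr H_t\}$, with space-time generator $\mathcal L$. Thus Lemma 2.1 applies to it, also after a tilt.

## 4. A Stopping Time Decomposition

A *cube* is a dyadic parabolic cube $P=I_P\times J_P$. Here $J_P\subset\mathbb R^d$ has side $\ell_P$ and centre $x_P$, and $I_P=[t_P,t_P+\ell_P^2)$. The centre of $P$ is $z_P$.

Let $\mathcal S(P)\subset L^2(P;\mathbb R^d)$ consist of the square integrable gradients of solutions of $\mathcal L\phi=0$ in the interior of $P$. This space is closed by Lemma 2.1(c). Let $V_P$ be the matrix function whose $i$-th row is the orthogonal projection of the $i$-th basis vector onto $\mathcal S(P)$. Thus $V_P=\nabla\Phi_P$ for an $\mathbb R^d$-valued solution $\Phi_P$. Put $\mathcal E(P)=\int_P|V_P|^2$, so that $\mathcal E(P)\le d|P|$.

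**Lemma 4.1.** *There is $c_0=c_0(d,\kappa,K)\in(0,1]$ such that $(\mathbf e\cdot V_P^*\mathbf e)_P\ge c_0$ for all unit vectors $\mathbf e$. If $\mathcal R$ is a finite partition of a cube $Q$ into cubes, then*

$$\sum_{P\in\mathcal R}\mathcal E(P)-\mathcal E(Q)=\sum_{P\in\mathcal R}\int_P|V_P-V_Q|^2.\tag{4.1}$$

*Proof.* Solve $\mathcal L\phi=0$ in $P$ with data $\mathbf e\cdot x$ on the lateral boundary and at the final time. Then $(\nabla\phi)_P=\mathbf e$, and the energy inequality gives $(|\nabla\phi|^2)_P\le C$. Since $V_P^*\mathbf e$ is the projection of $\mathbf e$,

$$1=(V_P^*\mathbf e\cdot\nabla\phi)_P^2\le C(|V_P^*\mathbf e|^2)_P=C(\mathbf e\cdot V_P^*\mathbf e)_P.$$

Identity (4.1) is Pythagoras' theorem for $\mathcal S(Q)\subset\bigoplus_{P\in\mathcal R}\mathcal S(P)$. ∎

Fix a finest scale $\ell_*>0$. No constant will depend on it. For each cube $Q$ with $\ell_Q>\ell_*$ we now define a partition $\mathcal W(Q)$. By translation and parabolic scaling, applied also to $\ell_*$, we may take $Q=[0,1)^{1+d}$.

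Call a cube $P\subset Q$ *good* if $(|V_Q-V_P|^2)_P\le c_0^2/4$, and *bad* otherwise. On a good cube, $(|V_Q|^2)_P\le2d+1$ and $(|V_Q^*\mathbf e|)_P\ge c_0/2$ for all unit $\mathbf e$. The Cauchy–Schwarz inequality then gives

$$\Big(\frac{V_QV_Q^*}{1+|V_Q|^2}\Big)_P\ge c_1I,\qquad c_1=\frac{c_0^2}{8d+8}.\tag{4.2}$$

Let $\lambda=1/(8d+8)$. Let $\delta=\delta(d,\kappa,K)\le1/(6d)$ be the constant chosen in Lemma 5.2 below. On $\mathbb R^{1+d}$ define

$$r(z)=\max\Big\{\ell_*,\ \ \delta\big(\lambda-\mathsf d(z,Q^c)\big),\ \ \sup_{P\text{ bad}}\big(8\ell_P-\delta\,\mathsf d(z,z_P)\big)\Big\}.\tag{4.3}$$

This function is $\delta$-Lipschitz for $\mathsf d$, and $\ell_*\le r\le4$. Let $\mathcal W(Q)$ consist of the maximal cubes $P\subset Q$ with $16\ell_P\le\inf_Pr$. It is a finite partition of $Q$ into proper subcubes. Maximality gives

$$16\ell_P\le r\le33\ell_P\quad\text{on each }P\in\mathcal W(Q).\tag{4.4}$$

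Call $z$ an *inner point* if $r(z)<\delta\lambda/2$. Put $Q_0=\{\mathsf d(\cdot,Q^c)\ge\lambda/4\}$.

**Lemma 4.2.** *Let $z$ be an inner point and $R=r(z)$. Then $\mathbb B(z,3R)\subset Q_0$ and $\operatorname{osc}_{\mathbb B(z,R)}\Phi_Q\le CR$. Moreover, $\mathbb C(z,R)$ contains a good cube of side greater than $R/4$.*

*Proof.* By (4.3), $\mathsf d(z,Q^c)>\lambda/2$, while $3R\le\lambda/4$. This gives the inclusion. Every cube $P\subset\mathbb B(z,3R)$ with $R/4<\ell_P\le R/2$ is good, since otherwise $R\ge8\ell_P-3\delta R>R$. One such cube lies in $\mathbb C(z,R)$. These cubes also cover $\mathbb B(z,2R)$, so Lemma 2.1(c) bounds the oscillation. ∎

We iterate the construction. Put $\mathcal G_0(Q)=\{Q\}$, and let $\mathcal G_{j+1}(Q)$ be the union of the families $\mathcal W(P)$ over those $P\in\mathcal G_j(Q)$ with $\ell_P>\ell_*$. The procedure ends after finitely many steps. The *terminal* cubes, those with $\ell_P\le\ell_*$, partition $Q$.

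**Lemma 4.3.** *For all $j$, $\ \sum_{P\in\mathcal G_j(Q)}|P|\le C2^{-j/C}|Q|$.*

*Proof.* We first show that

$$\sum_{P\in\mathcal W(Q),\ \ell_P>\ell_*}|P|\le\tfrac14|Q|+C\Big(\sum_{P\in\mathcal W(Q)}\mathcal E(P)-\mathcal E(Q)\Big).\tag{4.5}$$

Take $Q$ to be the unit cube, and let $z$ belong to a cube on the left. Then $r(z)>\ell_*$. The points of $Q$ with $\mathsf d(z,Q^c)<\lambda$ have measure at most $1/4$. At any other such $z$, we have $r(z)=8\ell_P-\delta\,\mathsf d(z,z_P)$ for some bad $P$. The Lipschitz bound then forces $r(z_P)=8\ell_P$.

Let $\mathcal D$ consist of the maximal cubes among the bad cubes with this last property. The points just considered are covered by the balls $\mathbb B(z_P,9\ell_P/\delta)$, $P\in\mathcal D$. Their measure is therefore at most

$$C\sum_{P\in\mathcal D}|P|\le C\sum_{P\in\mathcal D}\int_P|V_P-V_Q|^2.$$

By (4.4), no cube of $\mathcal W(Q)$ contains a cube of $\mathcal D$. So each cube of $\mathcal D$ is a union of cubes of $\mathcal W(Q)$. Apply (4.1) to the partition formed by $\mathcal D$ and the remaining cubes of $\mathcal W(Q)$. Refining this partition to $\mathcal W(Q)$ only increases $\sum\mathcal E$, and (4.5) follows.

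Let $m_j$ be the total measure of the nonterminal cubes of $\mathcal G_j(Q)$. Sum (4.5) over all nonterminal cubes. The energy differences telescope to at most $d|Q|$, so $\sum_jm_j\le C|Q|$. As $m_j$ is nonincreasing, $m_{j_0}\le|Q|/2$ for some $j_0=j_0(d,\kappa,K)$. This holds for every starting cube, and iteration proves the lemma. ∎

## 5. Two Auxiliary Functions

In this section $Q$ is the unit cube. We write $\mathbb E_z$ for expectation when the diffusion generated by $\mathcal L$ starts at $z$.

**Lemma 5.1.** *There is a smooth map $\Psi$, supported in $Q_1=\{\mathsf d(\cdot,Q^c)\ge\lambda/8\}$, such that $\Psi-\Phi_Q$ is constant on $Q_0$ and $\sup|\Psi|+\int|\mathcal L\Psi|\le C$.*

*Proof.* Fix a smooth $\zeta_0$ with values in $[0,1]$, equal to $1$ on $Q_0$ and supported in $Q_1$. Put

$$u(z)=\mathbb E_z\int_0^\infty Le^{-Ls}\zeta_0(t+s,X_{t+s})\,ds.$$

By Lemma 2.1(a), $|u-\zeta_0|\le1/4$ for some $L=L(d,\kappa,K)$. Since $\mathcal Lu=L(u-\zeta_0)$, Lemma 2.1(c) gives $\int_{Q_1}|\nabla u|^2\le C$.

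Let $\zeta=\vartheta(u)$, where $\vartheta$ is smooth, vanishes below $1/4$ and equals $1$ above $3/4$. Then $\zeta=1$ on $Q_0$, $\zeta=0$ off $Q_1$, and $\int(|\mathcal L\zeta|+|\nabla\zeta|^2)\le C$. By Lemma 2.1(c), after subtracting a constant we have $|\Phi_Q|\le C$ on $Q_1$. Take $\Psi=\zeta\Phi_Q$ and use $\mathcal L\Psi=\Phi_Q\mathcal L\zeta+2V_Qa\nabla\zeta$. ∎

Put $\Sigma=\nabla\Psi\nabla\Psi^*/(1+|\nabla\Psi|^2)$, so that $0\le\Sigma\le I$. The next lemma constructs the ellipsoid.

**Lemma 5.2.** *There are constants $M,c_2>0$ depending only on $d,\kappa,K$, a symmetric matrix function $S\in C_b^{1,2}([0,1]\times\mathbb R^d)$, and a continuous function $\chi$ with values in $[0,1]$, such that*

$$\mathcal LS=r^{-2}S-r^{-1}\chi\Sigma-I,\qquad c_2rI\le S\le CrI,\tag{5.1}$$

*and $|\nabla S|\le2M$ wherever $\chi\ne0$.*

*Proof.* For $M>0$, set $\chi=\min\{1,(2-|\nabla S|/M)^+\}$ and solve the equation in (5.1) on $[0,17]\times\mathbb R^d$ with $S(17)=0$. Since $r\ge\ell_*$, this semilinear system is globally Lipschitz in $(S,\nabla S)$ and has Hölder continuous data. Picard iteration and Schauder's estimates give a bounded classical solution. By the Feynman–Kac formula,

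$$S(z)=\mathbb E_z\int_t^{17}\exp\Big(-\int_t^sr^{-2}(u,X_u)\,du\Big)(r^{-1}\chi\Sigma+I)(s,X_s)\,ds.\tag{5.2}$$

In particular $S$ is symmetric and nonnegative.

*Upper bound.* Let $m<\infty$ be the least number with $S\le mrI$ everywhere. Fix $z$, put $R=r(z)$, and let

$$\Upsilon=\max\Big\{1,\ R^{-1}\sup_{t\le s\le t+R^2}|X_s-x|\Big\}.$$

Lemma 2.1(a) and Kolmogorov's criterion give $\mathbb E_z\Upsilon\le C_0(d,\kappa,K)$. Along this part of the path, $r\le R(1+\delta\Upsilon)$. The source in (5.2) is at most $5r\cdot r^{-2}I$. Stopping at time $\min(t+R^2,17)$, we get

$$R^{-1}S(z)\le\Big(5\,\mathbb E_z(1+\delta\Upsilon)+m\,\mathbb E_z\big[(1+\delta\Upsilon)e^{-(1+\delta\Upsilon)^{-2}}\big]\Big)I.$$

The function $u\mapsto ue^{-1/u^2}$ is $2$-Lipschitz on $[1,\infty)$, so the last expectation is at most $e^{-1}+2\delta C_0$. Choose $\delta$ so that this is at most $1/2$. Then $m\le C$, independently of $M$. It follows that $|\mathcal LS|\le C/r$.

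*Lower bound.* Let $t\le1$. Up to time $t+R^2$, and before the diffusion is killed as in Lemma 2.1(b), we have $R/2\le r\le2R$. Hence (5.2) gives

$$S(z)\ge C^{-1}\big(R\chi\Sigma+R^2I\big)_{\mathbb C(z,R)}.$$

If $z$ is not inner, then $R\ge\delta\lambda/2$ and the second term suffices. If $z$ is inner, take the good cube $P\subset\mathbb C(z,R)$ of Lemma 4.2. Lemma 2.1(c) and the upper bound give $(|\nabla S|^2)_P\le C$, independently of $M$. By (4.2) and Chebyshev's inequality,

$$(\chi\Sigma)_P\ge(c_1-CM^{-2})I.$$

Choosing $M$ large completes the proof. ∎

## 6. The A Priori Estimate

Set

$$k_P(x)=\ell_P^{-d}\big(1+|x-x_P|/\ell_P\big)^{-d-1},\qquad v_P=\mathbb E'k_P(X_{t_P}),$$

and let $p_0=(d+1)/d$ and $p_1=(2d+2)/(2d+1)$.

**Lemma 6.1.** *If $1\le\alpha\le2$ and $0\le t-s\le\ell_P^2$, then $\mathbb E(\mathbb E'k_P(X_t))^\alpha\le C\,\mathbb E(\mathbb E'k_P(X_s))^\alpha$. This also holds after a tilt at or before time $s$.*

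*Proof.* We have $k_P(X_t)\le\Xi\,k_P(X_s)$ with $\Xi=(1+|X_t-X_s|/\ell_P)^{d+1}$. By Hölder's inequality,

$$(\mathbb E'k_P(X_t))^\alpha\le(\mathbb E'k_P(X_s))^{\alpha-1}\,\mathbb E'[k_P(X_s)\Xi^\alpha].$$

Take expectations, and use (F1) and $\mathbb E[\Xi^\alpha|\mathscr H_s]\le C$. ∎

**Lemma 6.2.** *Let $Q$ be normalized to the unit cube. After any tilt at time $0$,*

$$\sum_{P\in\mathcal W(Q)}|P|\,\mathbb Ev_P^{p_0}\le C.$$

*Proof.* **Step 1: an occupation estimate for the ellipsoid.** Add to $\mathscr H_0$ an independent vector $N$, uniform on the unit ball. For a small $\epsilon>0$, put

$$Y_t=\Psi(t,X_t)+\epsilon S(t,X_t)N.$$

Write $H=r^{-2}S-r^{-1}\chi\Sigma$ and $F=\nabla\Psi+\epsilon\nabla(SN)$. Itô's formula gives

$$dY=(\mathcal L\Psi-\epsilon N+\epsilon HN)\,dt-F\eta\,dW+F\gamma\,dB.$$

The drift $\epsilon HN$ is of order $1/r$, and we treat it by integrating by parts in $N$. The function $w(n)=(1-|n|^2)/2$ vanishes on the unit sphere and has gradient $-n$. So, for $\psi$ as in Lemma 2.3,

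$$\mathbb E[\epsilon HN\cdot\nabla\psi(Y_t)]=\epsilon^2\,\mathbb E\big[w(N)\operatorname{tr}(SH\nabla^2\psi(Y_t))\big].$$

The left side of (2.1) is therefore at least $\mathbb E\operatorname{tr}(\mathsf h\nabla^2\psi(Y_t))-\theta(t)$, where

$$\mathsf h=\tfrac12F\gamma^2F^*+\tfrac12\epsilon^2w(N)(SH+HS),\qquad\theta(t)=\epsilon+\mathbb E|\mathcal L\Psi(t,X_t)|.$$

Let $\mathbf e$ be a unit vector. Where $\chi\ne0$, Lemma 5.2 gives

$$|\Sigma\mathbf e|^2\le|\nabla\Psi^*\mathbf e|^2\le2|F^*\mathbf e|^2+8\epsilon^2M^2.$$

Consequently, everywhere,

$$\mathbf e\cdot SH\mathbf e\ge\tfrac12r^{-2}|S\mathbf e|^2-\tfrac12\chi^2|\Sigma\mathbf e|^2\ge\tfrac12c_2^2-|F^*\mathbf e|^2-4\epsilon^2M^2.$$

Take $\epsilon^2=\min\{\kappa,\,c_2^2/(16M^2)\}$. Since $\gamma^2\ge\kappa I$ and $w\le1/2$, we obtain

$$\mathsf h\ge\tfrac14\epsilon^2c_2^2\,w(N)I.$$

Thus (2.1) holds with $A=\{|N|\le1/2\}$ and $\alpha=C^{-1}$. On $Q_1$ the density of $X_t$ is at most $C$, so $\int_0^1\theta\,dt\le C$ by Lemma 5.1. Also $|Y|\le C$. Lemma 2.3 yields

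$$\mathbb E\,1_A\int_0^1f(t,Y_t)\,dt\le C\|f\|_{d+1}.\tag{6.1}$$

**Step 2: averages over the cubes.** For $(t,x)\in P\in\mathcal W(Q)$ put $\hat y(t,x)=\hat y_P(t)=\ell_P^{-d}\,\mathbb P'(X_t\in J_P)$. Put $\hat y=0$ outside $Q$. Call $P$ *small* if $33\ell_P<\delta\lambda/2$. On the other cubes, $\hat y_P$ and $v_P$ are at most $C$.

By (4.4), all points of a small cube $P$ are inner. By Lemmas 4.2 and 5.2, there is a nonrandom ball $O_P$ of radius $C\ell_P$ such that $(t,X_t)\in P$ implies $Y_t\in O_P$. Apply (6.1) to

$$f(t,x)=\max_{P\text{ small}}\hat y_P(t)^{1/d}\,1_{I_P}(t)\,1_{O_P}(x).$$

The event $A$ is independent of $(X,\mathscr F_\infty)$. Hence the finite number $\mathcal I=\mathbb E\sum_{P\text{ small}}\int_P\hat y^{p_0}$ satisfies $2^{-d}\mathcal I\le C\mathcal I^{1/(d+1)}$. We conclude that $\|\hat y\|_{p_0}\le C$.

**Step 3: passage to $v_P$.** For small $P$, let $P^-=P-(\ell_P^2,0)$. Then $P^-\subset Q_0$, and $15\ell_P\le r\le34\ell_P$ on $P^-$. In particular the sets $P^-$ have bounded overlap.

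Let $(s,x)\in P^-$ and $\ell_P\le R<\lambda/4$. The set $\{s\}\times\{|x'-x|_\infty\le R\}$ lies in $Q$, and by (4.4) it meets only cubes of $\mathcal W(Q)$ of side at most $3R$. Therefore

$$R^{-d}\,\mathbb P'(|X_s-x|_\infty\le R)\le C\big(1+\mathcal M\hat y(s,x)\big),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator in $x$. This bound is trivial for $R\ge\lambda/4$. Summing over $R=2^i\ell_P$ with weights $2^{-i}$ gives $\mathbb E'k_P(X_s)\le C(1+\mathcal M\hat y(s,x))$. By Lemma 6.1 and the maximal theorem,

$$\sum_{P\text{ small}}|P|\,\mathbb Ev_P^{p_0}\le C\sum_{P\text{ small}}\mathbb E\int_{P^-}(1+\mathcal M\hat y)^{p_0}\le C.\qquad∎$$

To iterate this bound, we make it homogeneous in the mass near $Q$.

**Lemma 6.3.** *For every cube $Q$ with $t_Q\ge0$ and $\ell_Q>\ell_*$,*

$$\sum_{P\in\mathcal W(Q)}|P|\,\mathbb Ev_P^{p_1}\le C\,|Q|\,\mathbb Ev_Q^{p_1}.$$

*Proof.* Normalize $Q$ to the unit cube. Tilt at time $0$ by the density $v_Q^{p_1-1}k_Q(X_0)/\mathbb Ev_Q^{p_1}$, and mark the new expectations by a star. By Bayes' formula, $v_P=v_Qu_P$ with

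$$u_P=\mathbb E_*'\big[k_P(X_{t_P})/k_Q(X_0)\big],$$

and $\mathbb Ev_P^{p_1}=\mathbb Ev_Q^{p_1}\cdot\mathbb E_*u_P^{p_1}$.

We have $k_P/k_Q\le C(1+k_P)$. Put $Z_P=1+k_P(X_{t_P})$ and $\Xi_P=(1+|X_{t_P}-X_0|)^{d+1}$. Then

$$u_P\le C\,\mathbb E_*'[\Xi_PZ_P]\le C(\mathbb E_*'Z_P)^{1/2}(\mathbb E_*'[\Xi_P^2Z_P])^{1/2}.$$

Lemma 6.2 gives $\sum|P|\,\mathbb E_*(\mathbb E_*'Z_P)^{p_0}\le C$. Lemma 2.1(a) gives $\mathbb E_*[\Xi_P^2Z_P]\le C$. Indeed, for small cubes $t_P\ge\lambda^2/16$ and $\int k_P\,dx\le C$, while for the other cubes $k_P\le C$. Since $1/p_1=1/(2p_0)+1/2$, Hölder's inequality gives $\sum|P|\,\mathbb E_*u_P^{p_1}\le C$. ∎

**Proof of Theorem 3.2.** Let $\ell_*<1$. Tile $[1,4)\times\mathbb R^d$ by unit cubes $Q$, and let $\mathcal G_j=\bigcup_Q\mathcal G_j(Q)$. We have $v_Q\le1$ and $\sum_Q\mathbb Ev_Q\le C$. Iterating Lemma 6.3 therefore gives

$$\sum_{P\in\mathcal G_j}|P|\,\mathbb Ev_P^{p_1}\le C^{j+1}.$$

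On the other hand, Lemma 2.1(a) gives $\mathbb Ev_P\le C\,\mathbb Ek_Q(X_0)$ for $P\subset Q$. By Lemma 4.3,

$$\sum_{P\in\mathcal G_j}|P|\,\mathbb Ev_P\le C2^{-j/C}.$$

Interpolating, we find $p_2=p_2(d,\kappa,K)\in(1,p_1)$ for which the sums $\sum_{P\in\mathcal G_j}|P|\,\mathbb Ev_P^{p_2}$ decay geometrically in $j$. In particular,

$$\sum_{P\text{ terminal}}|P|\,\mathbb Ev_P^{p_2}\le C.$$

Let $q$ be the conjugate exponent of $p_2$, and let $f\ge0$ be elementary. Using $1_{J_P}\le C\ell_P^dk_P$, Hölder's inequality and Lemma 6.1, we get

$$\mathbb E\int_1^4f(t,X_t)\,dt\le C\Big(\sum_{P\text{ terminal}}|P|\,\mathbb E\sup_Pf^q\Big)^{1/q}.$$

Letting $\ell_*\to0$ bounds the left side by $C\|f\|_q$. By density this holds for all fields.

By scaling, the same inequality holds on $[4^{-i},4^{1-i})$ with constant $C2^{-i(2-(d+2)/q)}$. Since $q>2d+2$, these constants are summable over the integers $i$ with $4^{-i}\le T$. ∎

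## 7. Existence and Uniqueness

In this section $C$ may also depend on $T$ and $\nu(E)$. Let $p$ be the conjugate exponent of $2q$.

**Lemma 7.1.** *For regular coefficients, (1.1) has a solution satisfying (3.3), and (3.1) with $C_y=C\|\xi\|_{L^2}^2$.*

*Proof.* Let $X^x$ solve (3.4) with $X_0=x$, and put $\beta=\gamma^{-1}(\rho\eta-b)$. Define $D^x$ by $D_0^x=1$ and

$$dD_t^x=D_{t-}^x\Big[(c-\operatorname{div}b)\,dt+\rho\,dW+\beta\cdot dB+\int_E\Gamma\,\tilde\mu(de,dt)\Big],$$

with coefficients evaluated at $(t,X_t^x)$. We choose versions measurable in $x$. Note that $d\langle D^x,X^x\rangle=-D^xb\,dt$.

Let $0\le g\in C_c^\infty(\mathbb R^d)$, and let $v$ solve $\mathcal Lv-2\operatorname{div}(bv)=0$ with $v(t)=g$. By Itô's formula, the drift of $(D_s^x)^2v(s,X_s^x)$ equals this process multiplied by $2c+\rho^2+|\beta|^2+\int_E\Gamma^2d\nu$. That factor is at most $C$. So $e^{-Cs}(D_s^x)^2v(s,X_s^x)$ is a supermartingale, and Lemma 2.1(a) gives

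$$\mathbb E[(D_t^x)^2g(X_t^x)]\le C\int t^{-d/2}e^{-|x-x'|^2/(Ct)}g(x')\,dx'.\tag{7.1}$$

This extends to all Borel $g\ge0$.

For any field $g$, the Cauchy–Schwarz inequality, (7.1) and Theorem 3.2 give

$$\mathbb E\int_0^T|D_t^xg(t,X_t^x)|\,dt\le C\|g\|_{2q}.$$

If $g$ is supported in the unit ball around $x_0$, we gain a factor $e^{-|x-x_0|^2/C}$. Integrate against $|\xi(x)|\,dx$. By duality on the predictable $\sigma$-field and (F1), there is a predictable function $y$ satisfying (3.3) such that

$$\langle y(t),g(t)\rangle=\int\xi(x)\,\mathbb E'[D_t^xg(t,X_t^x)]\,dx\quad\text{for a.e. }(\omega,t),\tag{7.2}$$

whenever $g$ is predictable, bounded and of bounded support.

Replace $g$ by $|g|\operatorname{sgn}y$ with $g$ nonrandom. The Cauchy–Schwarz inequality and (7.1), integrated in $x$, then give (3.1). They also extend (7.2) to predictable $g$ dominated by a nonrandom $L^2$ function.

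Finally, for $\phi=Gf$, Itô's formula gives

$$
\begin{aligned}
d\big(D^x\phi(t,X^x)\big)=D_-^x\Big[&(c\phi-f)\,dt+(\rho\phi-\eta\cdot\nabla\phi)\,dW\\
&+\int_E\Gamma\phi\,\tilde\mu(de,dt)+(\beta\phi+\gamma\nabla\phi)\cdot dB\Big].
\end{aligned}
$$

The operator $\mathbb E'$ annihilates the $dB$ integral and passes inside the other integrals. Integrate against $\xi(x)\,dx$, where (7.1) justifies the stochastic Fubini theorem. This gives (3.2). ∎

**Proof of Theorem 3.1.** (i) Outside $[0,T]$, put $a=KI/2$ and set the other coefficients to zero. Mollify $a,b,\eta$ in $(t,x)$ by a common kernel which averages only over the past. The resulting $a_n,b_n,\eta_n$ converge almost everywhere. They are regular, since Jensen's inequality preserves Assumption 3.2.

Let $y_n$ be given by Lemma 7.1. A subsequence converges weakly in $L^p$, locally in $x$, to a predictable function $y$. The bounds (3.1) and (3.3) pass to the limit by convexity and Fatou's lemma. Let $G_n$ be the operator $G$ for $(a_n,b_n)$. The energy inequality shows that $G_nf\to Gf$ in $C([0,T];L^2)\cap L^2(0,T;H^1)$.

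Suppose that nonrandom functions $g_n$ converge to $g$ in $L^2$, and that uniformly bounded predictable fields $h_n$ converge to $h$ almost everywhere. Then

$$\langle y_n,h_ng_n\rangle\rightharpoonup\langle y,hg\rangle\quad\text{in }L^2(\Omega\times(0,T)).$$

Indeed, (3.1) bounds this sequence and reduces the claim to $g_n=g\in C_c$. In that case $h_ng\to hg$ in $L^{2q}$, which identifies the limit. This applies to every integrand in (3.2); for the jump term, use it for each $e$ and recall that $\nu(E)<\infty$. Stochastic integrals are weakly continuous on $L^2$, so $y$ satisfies (3.2).

(ii) Let $y$ now be the difference of two measure solutions. For bounded nonrandom $h(t)$ and $k(t,e)$, define $Z$ by

$$dZ=Z_-\Big[h\,dW+\int_Ek\,\tilde\mu(de,dt)\Big],\qquad Z_0=1.$$

By (3.1), there is $m\in L^2((0,T)\times\mathbb R^d)$ such that $\mathbb E[Z_T\int_0^T\langle y,g\rangle dt]=\iint mg$ for all nonrandom $g\in L^2$. Multiply (3.2) by $Z_T$ and take expectations. With $\tilde c=c+h\rho+\int_Ek\Gamma\,d\nu$, we get

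$$\iint m\,\big(f-\tilde c\,Gf+h\,\eta\cdot\nabla Gf\big)=0.$$

By density, this holds for all $f\in L^2$. Given $g\in L^2$, take the variational solution of

$$\mathcal L\phi-\operatorname{div}(b\phi)+\tilde c\phi-h\,\eta\cdot\nabla\phi=-g,\qquad\phi(T)=0.$$

Then $\phi=Gf$ for $f=g+\tilde c\phi-h\,\eta\cdot\nabla\phi$, and so $\iint mg=0$. The variables $Z_T$ span a dense subspace of $L^2(\Omega,\mathscr F_T)$. Hence $y=0$. ∎

## 8. Examples

We take $d=1$ and $b=c=\rho=\Gamma=0$. Let $\xi\in L^2$ be a probability density, and let $X_0$ have law $\xi\,dx$ and be independent of the noises.

The first example shows that the time integral in (3.3) is needed. It also shows that the terminal cost $\mathbb E\int y^2(T,x)\,dx$ of the control problem in [21, Section 8] can be infinite at zero control under the assumptions made there.

**Example 8.1.** Let $a=1$ and $\eta(t,x)=\cos(x/\sqrt{T-t})$. Equation (3.4) has a strong solution on $[0,T)$, which extends continuously to $T$. By Itô's formula, $y(t)=\mathbb P'(X_t\in\cdot)$ is a measure solution. It is therefore the weakly continuous version of the solution in Theorem 3.1. *With positive probability, $y(T)$ is not absolutely continuous.*

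*Proof.* Suppose that $y(T)=\varrho\,dx$ almost surely. Put $\tau=T-t$, and for $k\in L^1(\mathbb R)$ write $k_\tau=\tau^{-1/2}k(\cdot/\sqrt\tau)$. Let $\mathsf p$ be the centred Gaussian density of variance $2$. Then

$$m_t:=\mathsf p_\tau*y(t)=\mathbb E[\varrho\,|\mathscr F_t]\longrightarrow\varrho\quad\text{in }L^1(\Omega\times\mathbb R).$$

By Wiener's Tauberian theorem, the translates of $\mathsf p$ span a dense subspace of $L^1$. Hence $k_\tau*y(t)\to\varrho\int k$ in $L^1(\Omega\times\mathbb R)$ for every $k\in L^1$.

We have $dm_t=n_t\,dW$ with $n_t=\partial_x\mathsf p_\tau*(\eta y(t))$. For $k(u)=\mathsf p'(u)e^{-iu}$, whose integral is $i/e$,

$$\sqrt\tau\,n_t(x)=\operatorname{Re}\big[e^{ix/\sqrt\tau}(k_\tau*y(t))(x)\big].$$

Consequently $\mathbb E\int\min(\sqrt\tau|n_t|,\varrho)\,dx\to2/(\pi e)$ as $t\uparrow T$.

On the other hand, $m_t(x)$ is a nonnegative continuous martingale. So $\int_0^T|\sqrt\tau\,n_t(x)|^2\,d\tau/\tau<\infty$ almost surely. Thus the Cesàro means of $\min(\sqrt\tau|n_t|,\varrho)$ in the variable $\log(1/\tau)$ tend to zero almost everywhere. Dominated convergence gives a contradiction. ∎

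The second example shows why $a$ is assumed nonrandom. Its mechanism is a Brownian ratchet; see [18] for that idea.

**Example 8.2.** *If $a$ is allowed to be predictable, then (3.3) fails for every $p>1$, even for coefficients which are smooth in $x$, with $\kappa=1$ and $K=3$.*

*Proof.* Fix $v\in C_b^\infty(\mathbb R)$. Put $\epsilon=n^{-1/2}$ and

$$a=1+\epsilon v(x)\cos(n(x+W_t)),\qquad\eta=\epsilon\sin(n(x+W_t)).$$

For large $n$, Assumption 3.2 holds. The classical theory applies, and the solution is the conditional density of $X_t$; see [19].

Let $\Theta=n(X+W)$. For $w\in C_b^2$ and a trigonometric polynomial $h$, Itô's formula for $n^{-2}w(X)h(\Theta)$ gives

$$\int_0^tw(X)\Big[\big(\tfrac32+\epsilon v(X)\cos\Theta-\epsilon\sin\Theta\big)h''(\Theta)-\epsilon v(X)\sin\Theta\,h'(\Theta)\Big]ds=O(\epsilon^2)$$

in $L^2(\Omega)$, uniformly in $t\le T$. The choice $h(\theta)=e^{2i\theta}$ shows that $\int_0^tw(X)e^{2i\Theta}ds=O(\epsilon)$. The choice $h=\sin$, $w=v$ then gives

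$$\int_0^tv(X)\sin\Theta\,ds=\frac\epsilon3\int_0^tv(X)\,ds+O(\epsilon^2).$$

Hence $\int_0^t\partial_xa(s,X_s)\,ds=-\frac13\int_0^tv(X_s)\,ds+O(\epsilon)$. By Gronwall's inequality, as $n\to\infty$ the process $X$ converges to the solution of

$$d\bar X=-\tfrac13v(\bar X)\,dt+\sqrt2\,dB.$$

If (3.3) held, we would have $\mathbb E\int_0^Tg(\bar X_t)\,dt\le C\|g\|_{L^{p/(p-1)}}$ for $g\in C_c(-1,1)$, with $C$ independent of $v$. But for $v=3L\tanh(Lx)$ and each $t>0$, we have $\bar X_t\to0$ in probability as $L\to\infty$. This is a contradiction. ∎

## References

[1] A. Agresti, M. Sauerbrey, M. Veraar, A stochastic flow approach to De Giorgi–Nash–Moser estimates for SPDEs with smooth transport noise, arXiv:2511.12692.

[2] S. Armstrong, A. Bordas, J.-C. Mourrat, Quantitative stochastic homogenization and regularity theory of parabolic equations, Anal. PDE 11 (2018).

[3] D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968).

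[4] P. Auscher, S. Hofmann, M. Lacey, A. McIntosh, Ph. Tchamitchian, The solution of the Kato square root problem for second order elliptic operators on $\mathbb R^n$, Ann. of Math. 156 (2002).

[5] S. Bechtel, C. Mooney, M. Veraar, Counterexamples to maximal regularity for operators in divergence form, Arch. Math. 123 (2024).

[6] M. Coghi, B. Gess, Stochastic nonlinear Fokker–Planck equations, arXiv:1904.07894.

[7] K. Dareiotis, M. Gerencsér, On the boundedness of solutions of SPDEs, Stoch. Partial Differ. Equ. Anal. Comput. 3 (2015).

[8] G. David, S. Semmes, *Analysis of and on Uniformly Rectifiable Sets*, Amer. Math. Soc., 1993.

[9] E. B. Fabes, D. W. Stroock, A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash, Arch. Rational Mech. Anal. 96 (1986).

[10] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[11] N. V. Krylov, Filtering equations for partially observable diffusion processes with Lipschitz continuous coefficients, arXiv:0908.1935.

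[12] N. V. Krylov, B. L. Rozovskii, Stochastic evolution equations, J. Soviet Math. 16 (1981).

[13] T. G. Kurtz, J. Xiong, Particle representations for a class of nonlinear SPDEs, Stochastic Process. Appl. 83 (1999).

[14] Y. Le Jan, O. Raimond, Integration of Brownian vector fields, Ann. Probab. 30 (2002).

[15] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[16] R. J. McCann, Existence and uniqueness of monotone measure-preserving maps, Duke Math. J. 80 (1995).

[17] R. J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997).

[18] P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. 361 (2002).

[19] B. L. Rozovsky, S. V. Lototsky, *Stochastic Evolution Systems*, 2nd ed., Springer, 2018.

[20] D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018).

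[21] M. Tang, Q. Meng, Stochastic evolution equations of jump type with random coefficients: existence, uniqueness and optimal control, arXiv preprint, October 2016.
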